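\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof of the Galois Connection for $k$-Testable Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Galois Connection for $k$-Testable Languages}
\institute{}
\maketitle

\begin{abstract}
A standard way to generalize from example strings is to record their prefixes,
suffixes and substrings of a fixed length, and to accept the strings that show
nothing new. Linard, de la Higuera and Vaandrager proved that these two steps form
a Galois connection between languages and $k$-test vectors, and based the learning
of unions of $k$-testable languages on this fact. We give a shorter proof of their
theorem, directly from their definitions. The strings that a test vector rejects
form a union of four sets, one for each component of the vector. Writing down that
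a language avoids these sets yields both directions of the theorem at once. We also
show that the side condition on test vectors cannot be weakened.
\keywords{grammatical inference \and $k$-testable languages \and Galois connection
\and forbidden factors}
\end{abstract}

%=====================================
\section{Introduction}
\label{sec:intro}

A learner that sees only positive examples is never told that it has generalized
too much. A safe policy for identification in the limit \cite{Gold} is therefore to
propose the least admissible language that contains the examples, when there is one.
For instance, a learner that reads $abab$ through a window of width $2$ finds that
strings start with $a$, end with $b$, and contain only the pairs $ab$ and $ba$. It
then proposes $(ab)^+$.

The languages described by such a window, of width $k$, are called $k$-testable in
the strict sense ($k$-TSS) \cite{MP}. Their learnability was studied by Garc\'{\i}a
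and Vidal \cite{GV} and by Yokomori and Kobayashi \cite{YK}. Linard, de la Higuera
and Vaandrager \cite[Theorem~1]{LHV} unified several results of these papers in the
equivalence
\[
\alpha_k(L) \sqsubseteq Z \quad\Leftrightarrow\quad L \subseteq \gamma_k(Z),
\]
where $\alpha_k(L)$ is the test vector observed in a language $L$, and $\gamma_k(Z)$
is the language accepted by a test vector $Z$. This Galois connection is their main
theorem on $k$-TSS languages. Their proof, the only one we know in the literature,
treats the two implications separately. One is split into three cases by length. The
other is split into four inclusions, three of which are split again, for ten cases
in all.

Our contribution is a proof that consists of one identity, checked for short and for
long strings, followed by two equivalences. The identity describes the
\emph{complement} of $\gamma_k(Z)$. The proof uses no lemma, no encoding of strings
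or vectors, and no lattice theory. We add the observation that the side condition
imposed on test vectors in \cite{LHV} is necessary for the theorem.

Describing a $k$-TSS language by what it forbids is a well-known idea. Rogers and
Lambert \cite{RL}, in particular, work with forbidden initial, final and free factors
and with forbidden words, and our four sets are of these kinds. For $k=2$, forbidden
factors are also standard in the theory of local languages \cite{BP}. What we add is
the use of this description to remove the case analysis from the theorem of
\cite{LHV}. The closest general approach is the string extension learning of Heinz
\cite{Heinz}, extended to lattices by Heinz, Kasprzik and K\"otzing \cite{HKK}. An
equivalence of the above form is built into the definitions there. After our proof we
explain what it takes to transfer it to test vectors.

Section~\ref{sec:def} contains the definitions, the new proof and its first
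consequences. For completeness, Section~\ref{sec:unions} derives the learnability of
unions of $k$-TSS languages from it.

%=====================================
\section{$k$-Testable Languages}
\label{sec:def}

Definitions of $k$-TSS languages differ in their treatment of short strings, and the
theorem is sensitive to this. We use exactly the definitions of \cite{LHV}.

\subsection{Strings}

Let $\Sigma$ be a finite alphabet and $k \geq 1$ an integer. The set of all strings
over $\Sigma$ is $\Sigma^*$, and its subsets are \emph{languages}. The length of a
string $w$ is $|w|$. The strings of length $i$ form the set $\Sigma^i$, and the
shorter ones form $\Sigma^{<i}$. In particular, $\Sigma^0$ contains just the empty
string and $\Sigma^{<0} = \emptyset$. Juxtaposition denotes concatenation, of strings
as well as of languages. If $w = xyz$, where each part may be empty, then $x$ is a
\emph{prefix}, $y$ a \emph{substring} and $z$ a \emph{suffix} of $w$.

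\subsection{$k$-Testable Languages}

A test vector lists the prefixes, suffixes, segments and short strings that are
permitted.

\begin{definition}
\label{def:vector}
A \emph{$k$-test vector} is a tuple $Z = \langle I,F,T,C \rangle$ of sets
$I, F \subseteq \Sigma^{k-1}$, $T \subseteq \Sigma^k$ and $C \subseteq \Sigma^{<k}$
such that
\begin{equation}
\label{side}
I \cap F = C \cap \Sigma^{k-1}.
\end{equation}
Componentwise inclusion of such tuples is written $\sqsubseteq$.
\end{definition}

The next two definitions lead from languages to vectors and back.

\begin{definition}
\label{def:alpha}
For a language $L$, put $\alpha_k(L) = \langle I_k(L), F_k(L), T_k(L), C_k(L)\rangle$,
with
\begin{align*}
I_k(L) &= \{ u \in \Sigma^{k-1} \mid L \cap u\Sigma^* \neq \emptyset \},\\
F_k(L) &= \{ u \in \Sigma^{k-1} \mid L \cap \Sigma^* u \neq \emptyset \},\\
T_k(L) &= \{ u \in \Sigma^{k} \mid L \cap \Sigma^* u \Sigma^* \neq \emptyset \},\\
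C_k(L) &= (L \cap \Sigma^{<k-1}) \cup (I_k(L) \cap F_k(L)).
\end{align*}
\end{definition}

The last line ensures that $\alpha_k(L)$ satisfies (\ref{side}).

\begin{definition}
\label{def:gamma}
The language of a $k$-test vector $Z = \langle I,F,T,C \rangle$ is
\[
\gamma_k(Z) = C \cup R, \quad\text{where}\quad
R = (I\Sigma^* \cap \Sigma^* F) \setminus \bigl(\Sigma^* (\Sigma^k \setminus T) \Sigma^*\bigr).
\]
The languages of this form are the \emph{$k$-TSS languages}.
\end{definition}

We can now state the theorem of \cite{LHV} and give the new proof.

\begin{theorem}[Galois connection]
\label{thm:galois}
For every $k \geq 1$, every language $L \subseteq \Sigma^*$ and every $k$-test vector
$Z$, we have $\alpha_k(L) \sqsubseteq Z \Leftrightarrow L \subseteq \gamma_k(Z)$.
\end{theorem}

\begin{proof}
Write $Z = \langle I,F,T,C \rangle$. The complement of $\gamma_k(Z) = C \cup R$ is
\begin{equation}
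\label{rejected}
(\Sigma^{k-1} \setminus I)\Sigma^* \;\cup\;
\Sigma^*(\Sigma^{k-1} \setminus F) \;\cup\;
\Sigma^*(\Sigma^{k} \setminus T)\Sigma^* \;\cup\;
(\Sigma^{<k-1} \setminus C).
\end{equation}
Indeed, on strings of length less than $k-1$, only $C$ and the last term contribute.
On the remaining strings, the first three terms form the complement of $R$, and $C$
adds nothing to $R$ because $C \cap \Sigma^{k-1} \subseteq I \cap F \subseteq R$.
Hence, reading Definition~\ref{def:alpha} term by term,
\begin{align*}
L \subseteq \gamma_k(Z)
&\;\Leftrightarrow\; L \text{ is disjoint from each of the four terms of (\ref{rejected})}\\
&\;\Leftrightarrow\; I_k(L) \subseteq I,\;\; F_k(L) \subseteq F,\;\;
   T_k(L) \subseteq T,\;\; L \cap \Sigma^{<k-1} \subseteq C.
\end{align*}
The statement $\alpha_k(L) \sqsubseteq Z$ consists of these four inclusions together
with $I_k(L) \cap F_k(L) \subseteq C$, which follows from the first two since
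$I \cap F \subseteq C$. \qed
\end{proof}

Let us compare this with a derivation from \cite{Heinz,HKK}. There one fixes a map
$f$ from strings to a lattice, defines the language of $Z$ as
$\{ w \mid f(w) \sqsubseteq Z \}$, and assigns to a sample the join of its images
under $f$. To obtain Theorem~\ref{thm:galois} with $f(w) = \alpha_k(\{w\})$, two
things must be checked. The first is that this language equals $\gamma_k(Z)$, which
is the theorem itself for singletons. The second is that $\alpha_k(L)$ is the join of
the $f(w)$ with $w \in L$. This join is not componentwise union:
$C_2(\{ab\}) = C_2(\{ba\}) = \emptyset$, whereas $C_2(\{ab,ba\}) = \{a,b\}$. One can
instead add end markers and work with sets of substrings, but then the order and both
maps have to be translated. The proof above handles an arbitrary $L$ with the work
needed for a singleton, so it requires neither the second check nor a translation.

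Each of the two inclusions in (\ref{side}) was used once. Neither can be dropped, for
any tuple.

\begin{proposition}
\label{prop:sharp}
Let $Z = \langle I,F,T,C \rangle$ be as in Definition~\ref{def:vector}, except that
(\ref{side}) is not assumed, and define $\sqsubseteq$ and $\gamma_k(Z)$ as before. If
$\alpha_k(L) \sqsubseteq Z \Leftrightarrow L \subseteq \gamma_k(Z)$ for every
language $L$, then $Z$ satisfies (\ref{side}).
\end{proposition}

\begin{proof}
Take $L = \{w\}$ with $|w| = k-1$, so that
$\alpha_k(L) = \langle \{w\},\{w\},\emptyset,\{w\} \rangle$. The left side of the
equivalence says that $w$ lies in both of $I \cap F$ and $C$. The right side says
that $w$ lies in at least one of them. So these two sets contain the same strings of
length $k-1$. \qed
\end{proof}

The usual consequences of a Galois connection follow as in \cite{LHV}. We record two
that matter for learning.

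\begin{corollary}
\label{cor:unit}
For every language $L$ and every $k$-test vector $Z$,
\[
L \subseteq \gamma_k(\alpha_k(L)) \qquad\text{and}\qquad
\alpha_k(\gamma_k(Z)) \sqsubseteq Z.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:galois} with $Z = \alpha_k(L)$, and then with
$L = \gamma_k(Z)$. \qed
\end{proof}

\begin{corollary}
\label{cor:least}
The least $k$-TSS language containing $L$ is $\gamma_k(\alpha_k(L))$.
\end{corollary}

\begin{proof}
The language $K = \gamma_k(\alpha_k(L))$ contains $L$ and satisfies
$\alpha_k(K) \sqsubseteq \alpha_k(L)$, by Corollary~\ref{cor:unit}. If
$L \subseteq \gamma_k(Z)$, then Theorem~\ref{thm:galois} gives first
$\alpha_k(K) \sqsubseteq \alpha_k(L) \sqsubseteq Z$, and then
$K \subseteq \gamma_k(Z)$. \qed
\end{proof}

As pointed out in \cite{LHV}, the first inclusion of Corollary~\ref{cor:unit} goes
back to \cite{GV,YK}, and Corollary~\ref{cor:least} to \cite{GV}.

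\subsection{Learning $k$-TSS Languages}

The positive examples of $L$ seen by a learner form a chain
$L_1 \subseteq L_2 \subseteq \cdots$ of finite sets with union $L$. The learner, who
knows $k$, outputs a hypothesis at each stage. It \emph{identifies $L$ in the limit}
if, on every such chain, its hypothesis is eventually constant and denotes $L$. The
following result is due to \cite{GV}, and we derive it as in \cite[Theorem~2]{LHV}.

\begin{theorem}
\label{thm:single}
The learner that outputs $\alpha_k(L_i)$ at stage $i$ identifies every $k$-TSS
language $L$ in the limit.
\end{theorem}

\begin{proof}
The outputs increase with $i$ and there are finitely many $k$-test vectors, so they
settle on some $Z = \alpha_k(L_n)$. Theorem~\ref{thm:galois} gives
$L_i \subseteq \gamma_k(Z)$ for all $i$, hence $L \subseteq \gamma_k(Z)$. As $L$ is a
$k$-TSS language containing $L_n$, Corollary~\ref{cor:least} gives the reverse
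inclusion. \qed
\end{proof}

%=====================================
\section{Learning Unions of $k$-TSS Languages}
\label{sec:unions}

A hypothesis is now a set $S$ of $k$-test vectors, and it denotes
$\bigcup_{Z \in S} \gamma_k(Z)$. The learner and the argument below are those of
\cite[Theorem~3]{LHV}.

\begin{theorem}
\label{thm:unions}
The learner that outputs $\{ \alpha_k(\{w\}) \mid w \in L_i \}$ at stage $i$
identifies every union $L$ of $k$-TSS languages in the limit.
\end{theorem}

\begin{proof}
The outputs increase to the set $S = \{ \alpha_k(\{w\}) \mid w \in L \}$, and they
reach it because it is finite. Every $w \in L$ belongs to a $k$-TSS subset of $L$, so
$w \in \gamma_k(\alpha_k(\{w\})) \subseteq L$ by Corollary~\ref{cor:least}. Taking the
union over $w \in L$ shows that $S$ denotes $L$. \qed
\end{proof}

%=====================================
\section{Conclusion}

The Galois connection of \cite{LHV} can be read off from the expression
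(\ref{rejected}) for the strings that a test vector rejects. The argument covers all
$k \geq 1$, all languages and all test vectors, and it never uses the finiteness of
$\Sigma$. It also explains the two halves of condition (\ref{side}): one makes the
strings of length $k-1$ in $C$ redundant in $\gamma_k(Z)$, and the other makes them
redundant in the comparison with $\alpha_k(L)$.

\end{document}
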